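\documentclass[10pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

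\title{Restricted 2-Wasserstein Metrics via Self-Conjugate Cones of Potentials\\
with Nearly Linear Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Restricting the Kantorovich dual to a class of convex potentials gives an approximation of the 2-Wasserstein distance. We ask whether the class can be a convex cone while the approximation is a true metric that generalizes from polynomially many samples. The obstacle is that symmetry forces the cone to be closed under convex conjugation, so it contains networks of sums and conjugates of unlimited width and depth. We show that the answer is yes. Start from potentials on $\R^d$ with Hessians between $1/\lambda$ and $\lambda$ and with entropy parameter $P$. The smallest self-conjugate cone containing them defines a pseudometric whose mean squared estimation error from $N$ samples is at most $C\lambda(P/N)^{c/(\lambda\log\log Nd)}$. The exponent is optimal up to a constant and the iterated logarithm. Ridge potentials generate a true metric for which $d\cdot\mathrm{polylog}(d)$ samples suffice at any fixed accuracy. The proof rests on a rate-distortion inequality: a martingale transform of a compressible random vector is compressible, however long the filtration is.
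\end{abstract}

\tableofcontents

\section{Introduction}
Optimal transport supplies machine learning with a metric between distributions and a map from one to the other. In high dimension, estimating either takes exponentially many samples. A standard remedy is to limit the test functions in the dual problem \citep{arora}. For the quadratic cost, \citet{tj} proposed to limit the Brenier potential to a class $\cF$ of convex functions, such as input-convex neural networks. This gives a lower approximation $\W_{2,\cF}$ of $\W_2$.

Three desirable properties appear separately in their work. The first is that $\cF$ be a \emph{convex cone}. The optimization is then a convex problem, and they obtain strong duality for it. The second is that $\W_{2,\cF}$ be a \emph{metric}; as they point out, it need not even be symmetric. The third is \emph{generalization}, which they reduce to the Rademacher complexities of $\cF$ and of its conjugate class. The cone of all convex functions has the first two properties and lacks the third. The cone of convex quadratics generalizes, but it sees only means and covariances. This leaves a natural question.

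\begin{quote}
\emph{Is there a convex cone $\cF$ for which $\W_{2,\cF}$ is a metric and can be estimated from a number of samples polynomial in the dimension?}
\end{quote}

There is a reason to expect a negative answer. Symmetry forces the closure of the cone to be stable under conjugation (Proposition~\ref{prop:metric}). Along with a few neurons, it must then contain their sums, the conjugates of these sums, the sums of those conjugates, and so on without end. Parameter counting says nothing about such a class.

\subsection{This Paper}
We answer the question affirmatively, and not for one special cone only. Every well-conditioned class of moderate entropy extends to a self-conjugate cone that still generalizes.

\paragraph{Methodology:} To a class $\cG$ we attach the cone $\cS(\cG)$ generated by sums and conjugation. It defines the smallest symmetric conic restriction that contains $\cG$, and this restriction satisfies the triangle inequality (Section~\ref{sec:method}). Its members are series-parallel networks. A random descent through such a network turns its gradient into the solution of a fixed-point equation, in which the whole architecture enters through one martingale transform.

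\paragraph{Theoretical Properties:} The main result, Theorem~\ref{thm:main}, is a generalization bound for $\cS(\cG)$ with no restriction on width or depth. Theorem~\ref{thm:ridge} deduces the answer to the question. Two simpler candidate cones need exponentially many samples (Proposition~\ref{prop:curse}). Theorem~\ref{thm:lower} shows that the rate exponent must decay as the inverse square root of the condition number, as it does in the upper bound. The main tool is Theorem~\ref{thm:compress}, on martingale transforms.

\paragraph{Practical Implications:} A discriminator may be enlarged indefinitely by averaging and conjugating under a single statistical guarantee. Section~\ref{sec:practical} discusses this and what remains open. Section~\ref{sec:prior} covers earlier work, and the proofs are in the appendix.

\subsection{Background on Optimal Transport Theory}
Write $q(x)=\frac12|x|^2$ and $f^\star(y)=\sup_x[\ip xy-f(x)]$. For compactly supported probability measures $\mu,\nu$ on $\R^d$ and a class $\cF\ni q$ of finite convex functions, set
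\begin{equation}
J_{\mu,\nu}(f)=\int(q-f)\ud\mu+\int(q-f^\star)\ud\nu,\qquad
\W_{2,\cF}^2(\mu,\nu)=\sup_{f\in\cF}J_{\mu,\nu}(f).
\end{equation}
This is the definition of \citet{tj}. When $\cF$ consists of all convex functions, it gives the distance $\W_2$ for the cost $\frac12|x-y|^2$ \citep[Chapter 2]{villani}.

For $\lambda\ge1$, let $\cC_\lambda$ be the set of $f$ such that $f-q/\lambda$ and $\lambda q-f$ are convex. Its members have condition number at most $\lambda^2$. It is convex and closed under conjugation, and $\nabla f^\star=(\nabla f)^{-1}$ on it. Put $\cC=\bigcup_\lambda\cC_\lambda$. A \emph{cone} is a class closed under sums and positive multiples. The empirical measure of $N$ independent samples from $\mu$ is $\mu_N$. The letters $C,c$ denote positive universal constants, which may change from line to line.

\section{Proposed Construction}\label{sec:method}
\begin{definition}
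For $\cG\subset\cC$, let $\cS=\cS(\cG)$ be the smallest cone that contains $\cG\cup\{q\}$ and is closed under conjugation and under adding affine functions.
\end{definition}

\begin{proposition}\label{prop:metric}
Let $\cG\subset\cC$.
\begin{enumerate}
\item[(i)] $\W_{2,\cS}$ is a pseudometric.
\item[(ii)] Let $\cF$ be a cone of finite convex functions that contains $\cG\cup\{q\}$ and is closed under adding affine functions. If $\W_{2,\cF}$ is symmetric, then $\cS$ lies in the locally uniform closure of $\cF$, and $\W_{2,\cF}\ge\W_{2,\cS}$.
\end{enumerate}
\end{proposition}
The proof appears in Appendix~\ref{app:metric}. By (ii), if any such cone has small $\W_{2,\cF}(\mu,\mu_N)$, then so does $\cS$. Thus $\cS$ is the cone that has to be analyzed.

It is convenient to factor out scalings and affine terms. For $z\in\R^d$ and $a>0$, define the \emph{rescaling}
\[
f_{z,a}(x)=a^{-2}\bigl[f(z+ax)-f(z)-a\ip{\nabla f(z)}{x}\bigr].
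\]
Let $\cL$ consist of $q$, all rescalings of members of $\cG$, and their conjugates. Let $\cM$ be the smallest class that contains $\cL$ and is closed under convex combinations and conjugation. Members of $\cM$ vanish at the origin together with their gradients. If $\cG\subset\cC_\lambda$, then $\cM\subset\cC_\lambda$.

\begin{lemma}\label{lem:normal}
The classes $\cL$ and $\cM$ are closed under rescaling. Every $F\in\cS$ has the form $af+(\text{affine})$ with $a>0$ and $f\in\cM$, and then $F^\star$ has the same form with $1/a$ in place of $a$.
\end{lemma}

\paragraph{Series-parallel Networks.} Consider a finite binary tree whose leaves carry members of $\cL$. An inner node whose children carry $f_1,f_2$ carries one of
\begin{equation}\label{eq:nodes}
pf_1+(1-p)f_2\quad\text{(parallel)},\qquad
\bigl(pf_1^\star+(1-p)f_2^\star\bigr)^\star\quad\text{(series)},
\end{equation}
where $p\in(0,1)$ depends on the node. The functions at the roots of such trees form a convex class. Conjugating every node of a tree gives another such tree. Hence these functions are exactly the members of $\cM$.

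\section{Theoretical Properties}
The hypothesis concerns only the generators and their rescalings.
\begin{assumption}\label{ass}
$\cG\subset\cC_\lambda$, and there is $P\ge1$ with the following property. For each $\epsilon\in(0,1]$, the family $\{\nabla g_{z,a}:g\in\cG,\ z\in\R^d,\ a>0\}$ contains an $\epsilon$-net of size at most $\exp(P/\epsilon^2)$ for the supremum norm on the unit ball.
\end{assumption}

Our main example is the class of \emph{ridge potentials}
\[
\cN=\bigl\{q+\varphi(\ip u\cdot):\ |u|=1,\ \varphi'\text{ is }\tfrac12\text{-Lipschitz}\bigr\}.
\]
It satisfies the assumption with $\lambda=2$ and $P=Cd$. Indeed, its rescalings are members of $\cN$ with $\varphi'(0)=0$. A net for $u$ has log-size $d\log(C/\epsilon)$, and a net for $\varphi'$ on $[-1,1]$ has log-size $C/\epsilon$.

As another example, take the input-convex networks $q/\lambda+\sum_{i\le m}w_i(\ip{u_i}{\cdot}-b_i)_+^2$ that lie in $\cC_\lambda$, with $w_i\ge0$ and $|u_i|=1$. Their rescaled gradients are
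$x/\lambda+2\sum_iw_i[(\ip{u_i}x-b_i')_+-(-b_i')_+]u_i$,
and on the unit ball each $b'_i$ may be clipped to $[-1,1]$. So $P=Cmd\log(2m\lambda)$ works, which is essentially the number of parameters.

\subsection{Statistical Generalization}
\begin{theorem}\label{thm:main}
There are universal constants $C,c>0$ such that the following holds. Suppose Assumption~\ref{ass} holds, $\mu,\nu$ are supported in the unit ball, and $N\ge\max(P,16)$. Put
\[
r_N=\Bigl(\frac PN\Bigr)^{c/(\lambda\log\log(Nd))}.
\]
Then
\begin{align}
\E\sup_{f\in\cM}\Bigl|\int f\ud(\mu_N-\mu)\Bigr|&\le C\lambda r_N,\label{eq:unif}\\
\E\bigl|\W_{2,\cS}(\mu_N,\nu_N)-\W_{2,\cS}(\mu,\nu)\bigr|^2&\le C\lambda r_N.\label{eq:gen}
\end{align}
\end{theorem}
The proof appears in Appendix~\ref{app:main}. The bound is at most $\epsilon$ as soon as
\[
N\ge P\,(\log Nd)^{c^{-1}\lambda\log(C\lambda/\epsilon)}.
\]
For fixed $\epsilon$ and $\lambda$, passing from $\cG$ to the whole cone therefore costs only a polylogarithmic factor over $P$. Nothing is assumed about $\mu$ and $\nu$ beyond their supports.

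\subsection{Discriminative Power}
Let $\overline\W_1(\mu,\nu)$ be the max-sliced distance, that is, the largest $\W_1$ distance between the projections of $\mu$ and $\nu$ on a common line.

\begin{theorem}\label{thm:ridge}
The cone $\cS=\cS(\cN)$ defines a metric, and $\frac14\overline\W_1\le\W_{2,\cS}\le\W_2$. For measures on the unit ball and $N\ge Cd$,
\[
\E\bigl|\W_{2,\cS}(\mu_N,\nu_N)-\W_{2,\cS}(\mu,\nu)\bigr|^2\le C\,(d/N)^{c/\log\log N}.
\]
\end{theorem}

One might try two simpler cones instead: shallow input-convex networks of arbitrary width, or all potentials of bounded condition number. Neither generalizes.

\begin{proposition}\label{prop:curse}
Let $\mu$ be uniform on the unit sphere. Suppose $\cF$ contains $\cC_2$, or contains the cone generated by $q$ and the functions $(\ip u\cdot-b)_+^2$. Then, for every sample,
$\W^2_{2,\cF}(\mu,\mu_N)\ge\frac1{16}-\frac18Ne^{-d/8}$.
\end{proposition}
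In particular, Theorem~\ref{thm:main} is not a consequence of the Hessian bounds alone.

\subsection{Sharpness of the Exponent}
Taking a convex hull does not change a Rademacher complexity. Alternating convex hulls with conjugation does, and it destroys the usual square-root rate.

\begin{theorem}\label{thm:lower}
Let $\lambda\ge2$ and $4+\log_2N\le P\le N$. There exist $d\le8N$, a class $\cG$ satisfying Assumption~\ref{ass}, and a measure $\mu$ on the unit sphere of $\R^d$ such that, for every sample,
\[
\W^2_{2,\cS}(\mu,\mu_N)\ge c\,(P/N)^{3/\lambda}.
\]
\end{theorem}
The proof of Theorem~\ref{thm:main} bounds $\E\W^2_{2,\cS}(\mu,\mu_N)$ by $C\lambda r_N$. The worst-case exponent of $P/N$ for this quantity thus lies between $c/(\lambda\log\log Nd)$ and $3/\lambda$.

\subsection{Approximate Transport Map}
\begin{corollary}\label{cor:map}
In the setting of Theorem~\ref{thm:main}, suppose that $\nabla f_0^\star$ pushes $\nu$ to $\mu$ for some $f_0\in\cM$. Let $\hat f\in\cM$ be an estimator that maximizes $J_{\mu_N,\nu_N}$ over $\cM$ to within $1/N$. Then
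$\E\int|\nabla\hat f^\star-\nabla f_0^\star|^2\ud\nu\le C\lambda^2r_N$.
\end{corollary}

\subsection{Compressing Martingale Transforms}\label{sec:compress}
Let $\omega$ be the outcome of a finite probability space with a filtration $\cA_0\subset\dots\subset\cA_n$, where $\cA_0$ is trivial and $\cA_n=\sigma(\omega)$. Let $\chi_0=\pm1$ be a constant, and let $\chi_t=\pm1$ be $\cA_{t-1}$-measurable for $t\ge1$. For a random vector $h$ in a Euclidean space, which may use randomness beyond $\omega$, define
\[
Th=\chi_0\,\E h+\sum_{t=1}^n\chi_t\bigl(\E[h|\cA_t]-\E[h|\cA_{t-1}]\bigr).
\]
Then $Th$ is a function of $\omega$, and $\|Th\|_2\le\|h\|_2:=(\E|h|^2)^{1/2}$. Write $\MI$ for mutual information. For a function $h$ of $\omega$, the distortion-rate function is
\[
e_b(h)=\inf\bigl\{\|h-\hat h\|_2:\ \MI(\omega;\hat h)\le b\bigr\}.
\]
We call such an $\hat h$ a \emph{description} of $h$ at rate $b$.

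\begin{theorem}\label{thm:compress}
Let $h$ take values in a Euclidean space of dimension $D$. Let $b\ge1$, $0<\delta\le\frac12$, $r>0$ and $A\ge\max(D,b,1/\delta)$. Suppose that $\MI(\omega;h)\le b$, $\|h\|_2\le r$, and $|h|\le Ar$ almost surely. Then
\[
e_{b'}(Th)\le10\,\delta r\qquad\text{for}\quad b'=C\,b\,\delta^{-8}\log^5A .
\]
\end{theorem}
The length $n$ does not appear. Moreover, $b'$ is nearly linear in $b$, which allows the theorem to be applied repeatedly. The proof is in Appendix~\ref{app:compress}.

\section{Practical Implications}\label{sec:practical}
\paragraph{Growing a Discriminator.} \citet{tj} suggest enlarging the class of potentials as training proceeds. If the enlargement uses the operations \eqref{eq:nodes} on members of $\cM$, then \eqref{eq:unif} covers all stages at once, even when the architecture is chosen from the data. The quantity to control is the conditioning of the generators.

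\paragraph{Limitations.} These results are statistical, and they give no efficient algorithm for maximizing over $\cS$. We do not know whether the factor $\log\log(Nd)$ can be removed. Because of it, for fixed $d$ the bound of Theorem~\ref{thm:ridge} is eventually weaker than the classical rate $N^{-2/d}$, although only when $N$ is doubly exponential in $d$. The lower bound is a worst case over classes and is not claimed for $\cN$.

\section{Prior Art}\label{sec:prior}
\paragraph{Restricted Potentials.} \citet{tj} show that the quadratic cone gives a pseudometric, namely the lower bound of \citet{gelbrich}. \citet{paty} optimize over all smooth and strongly convex potentials. \citet{hr} analyze the semi-dual over smoothness classes. The closest statistical results are those of \citet{dnp}, who turn an entropy bound for a class into a rate for the map. They treat parametric families, input-convex networks and infinite-width shallow networks. On those classes, under a Poincar\'e inequality, their rates in $N$ are faster than ours. Their theorems take the entropy of the whole class as input. For $\cM$, the only earlier bound we know is the one for all smooth convex functions, which gives $N^{-2/d}$.

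\paragraph{Other Metrics and Size-independent Bounds.} Max-sliced and projected distances are metrics with dimension-free exponents \citep{deshpande,nwr}. They maximize over a union of low-dimensional classes, which is not convex. Width-free bounds for shallow networks \citep{bach}, and bounds with little or no dependence on depth \citep{golowich,bk}, concern explicit feed-forward layers under norm constraints. They do not cover repeated conjugation.

\paragraph{Borrowed Techniques.} The proof of Proposition~\ref{prop:metric}(i) is the dual proof of the triangle inequality in \citet{golse}, with the observation that it stays inside the cone. Our fixed-point equation is the Peaceman--Rachford splitting \citep{lm}, used for composite materials by \citet{em}. Laminates are known to correspond to martingale transforms \citep{bsv}, and staircase laminates \citep{faraco} suggested the exponent in Theorem~\ref{thm:lower}. In Theorem~\ref{thm:compress}, the growing subspace is modeled on the projections of \citet{cuculescu}, as used for noncommutative martingale transforms by \citet{randri}. The noisy dyadic increments are the binary tree mechanism of \citet{dwork} and \citet{chan}.

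\appendix
\section{Background on Information and Concentration}
Throughout, $G$ denotes a standard Gaussian vector. We use data processing and the following known facts.
\begin{enumerate}
\item[(F1)] If $G$ is independent of $Z$, then $\MI(Z;Z+\sigma G)\le\E|Z|^2/(2\sigma^2)$.
\item[(F2)] If $M,M'$ are conditionally independent given $\omega$, then $\MI(\omega;M,M')\le\MI(\omega;M)+\MI(\omega;M')$. Hence $e_{b+b'}(h+h')\le e_b(h)+e_{b'}(h')$.
\item[(F3)] (Donsker--Varadhan.) For probability measures $\alpha,\beta$, one has $\int\phi\ud\alpha\le\mathrm{KL}(\alpha\|\beta)+\log\int e^\phi\ud\beta$.
\item[(F4)] \citep{burkholder} For Euclidean-valued $h$, one has $\E|Th|^4\le3^4\,\E|h|^4$.
\item[(F5)] \citep{ht} Let $H$ be a smooth bounded map into the symmetric $D\times D$ matrices, with $\sum_i(\partial_iH)^2\preceq v\,\Id$ everywhere. Then $\Pr(\|H(G)-\E H(G)\|>t)\le2D\exp(-ct^2/v)$.
\end{enumerate}
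For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_\HS$ is the Hilbert--Schmidt norm. The coordinates of $G$ are orthonormal in $L^2$. So Bessel's inequality gives, for any random vector $Z$,
\begin{equation}\label{eq:bessel}
\|\E[ZG^\top]\|_\HS^2\le\E|Z|^2 .
\end{equation}

\section{Proofs}
\subsection{Proof of Proposition~\ref{prop:metric}}\label{app:metric}
(i) Symmetry follows from $J_{\mu,\nu}(f^\star)=J_{\nu,\mu}(f)$, and $\W_{2,\cS}(\mu,\mu)=0$ follows from $f+f^\star\ge2q$.

For $f\in\cS$ and $t\in(0,1)$, the functions $f_1=tf+(1-t)q$ and $f_2=(1-t)f^\star+tq$ belong to $\cS$. Every $z$ can be written as $(1-t)x+ty$ with $y=\nabla f(x)$. Then $z=\nabla f_1(x)=\nabla f_2(y)$, so
\[
f_1^\star(z)=tf^\star(y)+(1-t)q(x),\qquad f_2^\star(z)=(1-t)f(x)+tq(y).
\]
Since $f(x)+f^\star(y)=\ip xy$, we get $(1-t)f_1^\star+tf_2^\star=q$. Consequently, for any third measure $\gamma$,
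\[
J_{\mu,\nu}(f)=\frac{J_{\mu,\gamma}(f_1)}t+\frac{J_{\nu,\gamma}(f_2)}{1-t}
\le\frac{\W^2_{2,\cS}(\mu,\gamma)}t+\frac{\W^2_{2,\cS}(\nu,\gamma)}{1-t}.
\]
The supremum over $f$ and the infimum over $t$ give the triangle inequality.

(ii) Let $\bar\cF$ be the set of members of $\cC$ that are locally uniform limits of members of $\cF$. We claim that, for $f\in\cC$,
\begin{equation}\label{eq:sat}
f\in\bar\cF\iff J_{\mu,\nu}(f)\le\W^2_{2,\cF}(\mu,\nu)\ \text{ for all }\mu,\nu .
\end{equation}
Suppose $g_n\in\cF$ and $g_n\to f$ locally uniformly. The $g_n$ are convex and $f$ is superlinear. So, for $y$ in a bounded set and $n$ large, the suprema defining $g_n^\star(y)$ are attained in a fixed ball. Thus $g_n^\star\to f^\star$ locally uniformly, which gives the forward implication.

Conversely, take $\mu$ uniform on an open ball and $\nu=\nabla f\#\mu$. For every $g\in\cF$,
\begin{equation}\label{eq:gap}
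J_{\mu,\nu}(f)-J_{\mu,\nu}(g)=\int\bigl[g(x)+g^\star(\nabla f(x))-\ip x{\nabla f(x)}\bigr]\ud\mu(x),
\end{equation}
and the integrand is nonnegative. The right side of \eqref{eq:sat} therefore provides $g_n\in\cF$ for which the integrand tends to zero on a dense subset of the ball. For $x,x'$ in this subset and $f\in\cC_\lambda$,
\[
\liminf_n\,[g_n(x')-g_n(x)]\ge\ip{\nabla f(x)}{x'-x}\ge f(x')-f(x)-\lambda q(x'-x).
\]
Summing along finer and finer chains from $x$ to $x'$ removes the last term. Exchanging $x$ and $x'$ then gives $g_n(x')-g_n(x)\to f(x')-f(x)$. After adding constants, the convex functions $g_n$ converge to $f$ on a dense subset, hence locally uniformly in the ball. The ball is arbitrary, so \eqref{eq:sat} holds.

By \eqref{eq:sat} and symmetry, $\bar\cF$ is closed under conjugation. It is also a cone that contains $\cG\cup\{q\}$ and is closed under adding affine functions. So $\cS\subset\bar\cF$, and \eqref{eq:sat} gives $\W_{2,\cS}\le\W_{2,\cF}$.\qed

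\subsection{Proof of Lemma~\ref{lem:normal}}
Rescaling is linear in $f$, and a rescaling of a rescaling is a rescaling. Inverting the gradient gives $(f_{z,a})^\star=(f^\star)_{\nabla f(z),a}$. Hence $\cL$ is closed under rescaling, and by induction so is $\cM$.

The functions $af+(\text{affine})$, with $a>0$ and $f\in\cM$, form a cone containing $\cG\cup\{q\}$. This cone is closed under conjugation, because
\[
(af+\ip p\cdot)^\star(y)=af^\star\Bigl(\frac{y-p}a\Bigr)=\frac1a\,(f^\star)_{-p/a,\,1/a}(y)+(\text{affine}).
\]
It therefore contains $\cS$.\qed

\subsection{Proof of Theorem~\ref{thm:compress}}\label{app:compress}
We first build a slowly varying matrix field $\Pi$ that nearly fixes the increments of the martingale of $h$. A short message then reveals a small subspace that nearly contains the range of $\Pi$ along the whole path. The transformed martingale has the same increments up to sign, so it nearly lies in that subspace, where it is cheap to describe.

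By scaling, assume $r^2=s:=b/\delta^4$.

\paragraph{Step 1: Continuous time.} Realize $\omega$ as a function of a real Brownian motion $B$ on $[0,n]$. To do so, use $B_t-B_{t-1}$ to select the atom of $\cA_t$ inside the current atom of $\cA_{t-1}$. Let $(x_u)_{0\le u\le n}$ be the Brownian martingale with terminal value $x_n=\E[h|\omega]$. It is continuous and bounded by $A\sqrt s$, and it equals $\E[h|\cA_t]$ at integer times $t$. Write $\mathrm dx_u=v_u\ud B_u$, and define $y$ by $y_0=0$ and $\mathrm dy_u=\chi_{\lceil u\rceil}v_u\ud B_u$. Then
\[
Th=\chi_0x_0+y_n,\qquad \E|y_n|^2=\E\int_0^n|v_u|^2\ud u\le s .
\]
Since $x_0$ is deterministic, it suffices to describe $y_n$.

\paragraph{Step 2: The matrix field.} Put $\eta=\delta^2$ and define the finite convex function
\[
\Lambda(z)=\eta^{-1}\log\E\exp\bigl(\eta\ip zh-\tfrac12\eta^2|h|^2\bigr).
\]
Jensen's inequality gives $\E\Lambda(G)\le0$. Apply (F3), for each $z$, to the conditional law of $h$ given $\omega$ and the law of $h$. Taking the supremum over $z$ and averaging over $\omega$ gives
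\begin{equation}\label{eq:small}
\E\Lambda^\star(x_n)\le b/\eta+\eta s/2=\tfrac32\delta^2s .
\end{equation}
Let $\psi=(\Lambda+q)^\star$, a convex function with $1$-Lipschitz gradient. Define
\[
\Psi(x)=\E\psi(x+G)-D/2,\qquad \Pi_\sigma(x)=\Id-\nabla^2_x\,\E\psi(x+\sigma G),\qquad\Pi=\Pi_1 .
\]
Thus $0\preceq\Pi_\sigma\preceq\Id$ and $\nabla^2\Psi=\Id-\Pi$. We claim that
\begin{equation}\label{eq:sandwich}
\tfrac12\|\Pi(x)\|_\HS^2\le\Psi(x)\le\Lambda^\star(x).
\end{equation}
Indeed,
\[
\psi(x+G)-q(G)=\max_z\,[\ip xz-\Lambda(z)-q(z-G)],
\]
which gives the upper bound. The maximizer is $Z=\nabla\psi(x+G)$. By strong concavity, the maximum exceeds the value at $z=G$ by at least $q(G-Z)$. As $\E\Lambda(G)\le0$, this gives $\Psi(x)\ge\E q(G-Z)$. Gaussian integration by parts gives $\Pi(x)=\E[(G-Z)G^\top]$, and \eqref{eq:bessel} proves the lower bound.

It\^o's formula and Jensen's inequality, together with \eqref{eq:small} and \eqref{eq:sandwich}, now yield
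\begin{equation}\label{eq:tangent}
\E\int_0^n\ip{v_u}{(\Id-\Pi(x_u))v_u}\ud u=2\bigl(\E\Psi(x_n)-\Psi(x_0)\bigr)\le3\delta^2s,
\qquad\|\Pi(x_0)\|_\HS^2\le3\delta^2s .
\end{equation}

For a unit vector $e$, the function $\phi=\partial_e\psi$ is $1$-Lipschitz, and
$\partial_e\Pi_\sigma(x)=-\sigma^{-1}\E[\nabla\phi(x+\sigma G)G^\top]$.
Since third derivatives are symmetric, \eqref{eq:bessel} gives
\begin{equation}\label{eq:lip}
\Bigl\langle e,\sum_i(\partial_i\Pi_\sigma)^2e\Bigr\rangle=\|\partial_e\Pi_\sigma\|_\HS^2\le\sigma^{-2}.
\end{equation}
In particular, $\Pi$ is $1$-Lipschitz for the Hilbert--Schmidt norm.

\paragraph{Step 3: Discretizing the path.} Let $\tau_0=0$. Let $\tau_{i+1}$ be the first time after $\tau_i$ at which $|x_u-x_{\tau_i}|=\delta$, or $n$ if there is none. Let $L=2^m$ be the least power of two with $L\ge4A^2s/\delta^4$. Then $L\le8A^{11}$ and $m\le C\log A$. Orthogonality of increments gives $L\delta^2\Pr(\tau_L<n)\le s$. Hence
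\begin{equation}\label{eq:tail}
\E|y_n-y_{\tau_L}|^2=\E|x_n-x_{\tau_L}|^2\le4A^2s\Pr(\tau_L<n)\le\delta^2s .
\end{equation}
Let $Q=(i,i']$ range over the dyadic subintervals of $(0,L]$ of lengths $1,2,\dots,L/2$, and put $\Delta_Qx=x_{\tau_{i'}}-x_{\tau_i}$. There are $m$ lengths, so
\begin{equation}\label{eq:dyadic}
\sum_Q\E|\Delta_Qx|^2\le ms .
\end{equation}
For $i<L$, the binary expansion of $i$ partitions $(0,i]$ into at most $m$ of these intervals.

\paragraph{Step 4: The first message.} Put $\gamma=\delta/(m+1)$ and $\sigma^2=c_0\gamma^2/(m\log A)$, where $c_0$ is a small universal constant. The first message is
\[
M=(\Delta_Qx+\sigma G_Q)_Q,
\]
with standard Gaussians $G_Q$ independent of each other and of $B$. By (F1) and \eqref{eq:dyadic},
\begin{equation}\label{eq:rate1}
\MI(\omega;M)\le\frac{ms}{2\sigma^2}\le Cs\,\delta^{-2}\log^5A .
\end{equation}
For $i<L$, add to $x_0$ the entries of $M$ over the partition of $(0,i]$. Conditionally on $B$, the result $\hat x_i$ is Gaussian with mean $x_{\tau_i}$ and covariance $\sigma_i^2\Id$. Here $\sigma_i$ is deterministic and $\sigma_i^2\le m\sigma^2\le\frac12$. Set
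\[
\hat\Pi_i=\Pi_{\sqrt{1-\sigma_i^2}}(\hat x_i).
\]
Then $\E[\hat\Pi_i|B]=\Pi(x_{\tau_i})$ and $\hat\Pi_0=\Pi(x_0)$. Call $i$ \emph{bad} if $\|\hat\Pi_i-\Pi(x_{\tau_i})\|>\gamma$. By \eqref{eq:lip}, (F5) applies with $v=2m\sigma^2$. If $c_0$ is small enough, it gives
\begin{equation}\label{eq:bad}
\Pr(i\text{ is bad}\mid B)\le2DA^{-c/(2c_0)}\le\frac{\delta^2}{DL}.
\end{equation}

\paragraph{Step 5: A growing subspace.} For $Q=(i,i']$ with $i'<L$, put $\Delta_Q\hat\Pi=\hat\Pi_{i'}-\hat\Pi_i$. For $i<L$, consider the symmetric matrices $\hat\Pi_0$ and $\Delta_Q\hat\Pi$ with $Q\subset(0,i]$. Let $E_i$ be the span of all their eigenvectors whose eigenvalues exceed $3\gamma$ in absolute value. These spaces are determined by $M$ and increase with $i$. Put $E=E_{L-1}$.

Suppose no index is bad. Then $\Delta_Q\hat\Pi$ is within $2\gamma$, in operator norm, of a symmetric matrix of Hilbert--Schmidt norm at most $|\Delta_Qx|$. By Weyl's inequality, it contributes at most $|\Delta_Qx|^2/\gamma^2$ dimensions. If some index is bad, we use $\dim E\le D$. So \eqref{eq:tangent}, \eqref{eq:dyadic} and \eqref{eq:bad} give
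\begin{equation}\label{eq:dim}
\E\dim E\le\frac{3\delta^2s+ms}{\gamma^2}+\delta^2\le k:=\frac{2(m+1)^3s}{\delta^2}.
\end{equation}

Let $\pi_i$ be the orthogonal projection onto $E_i^\perp$. The matrix $\hat\Pi_i$ is a sum of at most $m+1$ of the matrices that define $E_i$. Hence $\|\pi_i\hat\Pi_i\|\le3\gamma(m+1)=3\delta$. If $i$ is not bad and $\tau_i\le u\le\tau_{i+1}$, it follows that $\|\pi_i\Pi(x_u)\|\le3\delta+\gamma+\delta\le5\delta$. Thus, for $\tau_i\le u\le\tau_{i+1}$ and every $i<L$,
\[
|\pi_iv_u|^2\le50\delta^2|v_u|^2+2\ip{v_u}{(\Id-\Pi(x_u))v_u}+\mathbf 1_{\{i\text{ bad}\}}|v_u|^2 .
\]
Once the noises $G_Q$ are fixed, $\pi_i$ depends only on $B$ up to time $\tau_i$. So It\^o's isometry applies, and with \eqref{eq:tangent} and \eqref{eq:bad} it gives
\[
\E\Bigl|\sum_{i<L}\pi_i(y_{\tau_{i+1}}-y_{\tau_i})\Bigr|^2\le(50+6+1)\,\delta^2s .
\]
Since $\pi_{L-1}\pi_i=\pi_{L-1}$, applying $\pi_{L-1}$ to this sum produces $\pi_{L-1}y_{\tau_L}$. Together with \eqref{eq:tail}, this shows
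\begin{equation}\label{eq:inE}
\|\pi_{L-1}y_n\|_2\le(\sqrt{57}+1)\,\delta\sqrt s\le9\delta\sqrt s .
\end{equation}

\paragraph{Step 6: The second message.} Let $M'=y_n+\sigma'G'$, where $\sigma'^2=\delta^2s/k$ and $G'$ is a new independent standard Gaussian. Let $\hat y$ be the projection of $M'$ onto $E$. By \eqref{eq:dim} and \eqref{eq:inE},
\[
\|y_n-\hat y\|_2\le9\delta\sqrt s+\sigma'\sqrt k=10\delta r .
\]
The vector $\hat y$ is a function of $(M,M')$. Apply (F1) to the joint signal $((\Delta_Qx/\sigma)_Q,\,y_n/\sigma')$. As in \eqref{eq:rate1}, we obtain
\[
\MI(\omega;\hat y)\le Cs\,\delta^{-2}\log^5A+\frac k{2\delta^2}\le Cb\,\delta^{-8}\log^5A .
\]
This proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Fix $x_1,\dots,x_N$ in the unit ball, and let $\xi$ be uniform on $\{\pm1\}^N$. The main task is to show that, for every assignment $\xi\mapsto f_\xi\in\cM$,
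\begin{equation}\label{eq:rad}
\E\,\frac1N\sum_j\xi_jf_\xi(x_j)\le C\lambda r_N .
\end{equation}
We have $f(x)=\int_0^1\ip x{\nabla f(\theta x)}\ud\theta$ for $f\in\cM$. So it suffices to fix $\theta\in[0,1]$, put $w_j=\theta x_j$, and bound
\[
\mathcal R=\E\,\frac1N\sum_j\xi_j\ip{x_j}{\nabla f_\xi(w_j)} .
\]
We work in the Euclidean space $(\R^d)^N$ with inner product $\ip h{h'}_N=\frac1N\sum_j\ip{h_j}{h'_j}$. The norm $\|\cdot\|_2$ and the quantities $e_b$ refer to this space.

\paragraph{Step 1: Reflections.} For $g\in\cL$, define $R_g:\R^d\to\R^d$ by
\[
R_g(x+\nabla g(x))=x-\nabla g(x).
\]
Then $R_g(0)=0$, $R_{g^\star}=-R_g$ and $R_{g_{0,a}}(u)=R_g(au)/a$. The map $R_g$ is $\rho$-Lipschitz, where
\[
\rho=\frac{\lambda-1}{\lambda+1}\le e^{-2/\lambda}.
\]
For smooth $g$, this holds because its Jacobian is $(\Id-\nabla^2g)(\Id+\nabla^2g)^{-1}$. The general case follows by mollification.

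If $u=x+\nabla g(x)=x'+\nabla g'(x')$, monotonicity gives $|x|\le|u|$ and $|x-x'|\le|\nabla g(x)-\nabla g'(x)|$. Also $R_g(u)=2x-u$. Hence an $\epsilon$-net for the gradients on the unit ball gives a $2\epsilon$-net for the reflections. Adding $q$ and the conjugates, and then rescaling, we obtain the following for all $a>0$ and $\epsilon\in(0,1]$:
\begin{equation}\label{eq:net}
\{R_g:g\in\cL\}\text{ contains a $2\epsilon a$-net on the ball of radius $a$, of size at most }e^{3P/\epsilon^2}.
\end{equation}

\paragraph{Step 2: A fixed-point equation.} Represent each $f_\xi$ by a tree as in \eqref{eq:nodes}. Draw $\xi$, then descend from the root of its tree, choosing children with probabilities $p$ and $1-p$. Let $\omega$ record $\xi$ and the leaf reached, and let $g_\omega\in\cL$ be the function at that leaf. The filtration reveals $\xi$ at time $1$ and then one step of the descent at a time. After a leaf is reached, nothing changes.

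Fix $j$. To each node, carrying a function $f$, attach a pair $(X_j,Y_j)$ with $Y_j=\nabla f(X_j)$. At the root take $X_j=w_j$. The children of a parallel node receive $(X_j,\nabla f_i(X_j))$, and the children of a series node receive $(\nabla f_i^\star(Y_j),Y_j)$. Differentiating \eqref{eq:nodes} shows that the pair is a martingale along the descent. Only $Y_j$ moves at parallel nodes, and only $X_j$ moves at series nodes.

Let $U=(X_j+Y_j)_j$ and $V=(X_j-Y_j)_j$, both evaluated at the leaf. Then $V=\mathbf RU$, where $(\mathbf Rh)_j=R_{g_\omega}(h_j)$. The martingale increments of $U$ and $V$ are equal at series nodes and opposite at parallel nodes. At the root, $\E[U|\xi]=2w-\E[V|\xi]$. Let $T$ be the transform with $\chi_0=\chi_1=-1$, with sign $+1$ at series nodes, and with sign $-1$ otherwise. We have shown that
\begin{equation}\label{eq:fixed}
U=2w+T\mathbf RU .
\end{equation}
Moreover, $\nabla f_\xi(w_j)=\E[U_j|\xi]-w_j$. Therefore $\mathcal R=\E\ip\zeta U_N$, where $\zeta=(\xi_jx_j)_j$ has norm at most $1$.

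The right side of \eqref{eq:fixed} is a $\rho$-contraction for $\|\cdot\|_2$, and $\|U\|_2\le2/(1-\rho)=\lambda+1$. So the iterates $U^0=0$ and $U^{k+1}=2w+T\mathbf RU^k$ satisfy
\begin{equation}\label{eq:picard}
\|U-U^k\|_2\le(\lambda+1)\,e^{-2k/\lambda}.
\end{equation}

\paragraph{Step 3: The iterates are compressible.} For a function $h$ of $\omega$, put
\[
\|h\|_4^4=\E\,\frac1N\sum_j|h_j|^4,\qquad
[h]=\max\Bigl\{\|h\|_4,\ \sup_{0<b\le N}(b/P)^{1/16}e_b(h)\Bigr\}.
\]
The quantity $[h]$ is homogeneous and dominates $\|h\|_2$. Since $w$ is deterministic, $[2w+h]\le2+[h]$. We claim that
\begin{equation}\label{eq:two}
[\mathbf Rh]\le C[h],\qquad[Th]\le C\log(Nd)\,[h].
\end{equation}

\emph{The bound for $\mathbf R$.} Let $\alpha=[h]>0$. We have $\|\mathbf Rh\|_4\le\alpha$, and the zero description handles $b\le6P$. For $6P<b\le N$, apply \eqref{eq:net} with $\epsilon^2=6P/b$ and $a=\alpha/\sqrt\epsilon$. This replaces $g_\omega$ by some $\hat g_\omega$ that takes at most $e^{b/2}$ values. Split according to whether $|h_j|\le a$. The replacement then changes $\mathbf Rh$, in $\|\cdot\|_2$, by at most
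\[
2\epsilon a+2\|h\|_4^2/a\le4\alpha\sqrt\epsilon .
\]
Next replace $h$ by a description $\hat h$ at rate $b/2$. The vector $(R_{\hat g_\omega}(\hat h_j))_j$ has rate at most $b$, and the reflections are $1$-Lipschitz. Hence
\[
e_b(\mathbf Rh)\le4\alpha(6P/b)^{1/4}+e_{b/2}(h)\le C\alpha(P/b)^{1/16}.
\]

\emph{The bound for $T$.} Assume $[h]=1$. Applying (F4) to each $h_j$ gives $\|Th\|_4\le3$. Let $b_i=2^{16i}P$, and fix an integer $K\ge0$ with $b_K\le N$. For $0\le i\le K$, choose a description of $h$ at rate $b_i$ with error at most $2\cdot2^{-i}$. Take these conditionally independent given $\omega$, and project each onto the ball of radius $N$ in $(\R^d)^N$. The projection adds at most $\|h\|_4^2/N\le2^{-i}$ to the error. Call the results $\hat h^i$, and put $\hat h^{-1}=0$.

The difference $\hat h^i-\hat h^{i-1}$ has rate at most $2b_i$ and $L^2$ norm at most $9\cdot2^{-i}$, and it is bounded by $2N$. Apply Theorem~\ref{thm:compress} to it with
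\[
r=9\cdot2^{-i},\qquad\delta=\tfrac12\,2^{-3(K-i)/2},\qquad A=2N^2d .
\]
The resulting errors and rates add up to at most, respectively,
\[
C\sum_{i\le K}2^{-i}2^{-3(K-i)/2}\le C2^{-K},\qquad
C\log^5(Nd)\sum_{i\le K}b_i2^{12(K-i)}\le C_1b_K\log^5(Nd),
\]
for a universal $C_1\ge1$. The remainder satisfies $\|T(h-\hat h^K)\|_2\le3\cdot2^{-K}$. By (F2), $e_b(Th)\le C2^{-K}$ whenever $b\ge C_1b_K\log^5(Nd)$.

Given $b\le N$, take the largest such $K$. If there is none, use the zero description. In both cases $e_b(Th)\le C(P\log^5(Nd)/b)^{1/16}$. This proves \eqref{eq:two}.

By induction, $[U^k]\le\ell^k$, where $\ell=C\log(Nd)$.

\paragraph{Step 4: Correlation with the signs.} For a fixed vector $u$, Hoeffding's lemma gives $\E\exp(t\ip\zeta u_N)\le\exp(t^2\ip uu_N/(2N))$. Let $\hat U$ have rate $b$. Apply (F3) to the joint law of $(\xi,\hat U)$ and the product of its marginals. This gives
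\[
t\,\E\ip\zeta{\hat U}_N\le b+\frac{t^2}{2N}\|\hat U\|_2^2\quad\text{for all }t>0,
\qquad\text{so}\qquad
\E\ip\zeta{\hat U}_N\le\sqrt{2b/N}\,\|\hat U\|_2 .
\]
Take $b=\sqrt{NP}$, and let $\hat U$ describe $U^k$ with error at most $2\ell^k(P/N)^{1/32}$. Then $\|\hat U\|_2\le3\ell^k$. With \eqref{eq:picard}, we get
\[
\mathcal R\le(\lambda+1)\,e^{-2k/\lambda}+C\ell^k(P/N)^{1/32}.
\]
Choose $k=\lfloor\log(N/P)/(64\log\ell)\rfloor$. Then
\[
\mathcal R\le C\lambda(P/N)^{1/(32\lambda\log\ell)}+C(P/N)^{1/64}.
\]
Since $\log\ell\le C\log\log(Nd)$, this proves \eqref{eq:rad}. We may take $c\le\frac12$, so that $N^{-1/2}\le r_N$.

Because $q\in\cM$, the class $\cM-q$ contains zero. Its Rademacher complexity with absolute values is therefore at most twice the one-sided complexity bounded in \eqref{eq:rad}. Symmetrization now gives \eqref{eq:unif}.

\paragraph{Step 5: From $\cM$ to the cone.} Let $\alpha,\beta$ be probability measures on the unit ball, and let $F\in\cS$ satisfy $J_{\alpha,\beta}(F)\ge0$. By Lemma~\ref{lem:normal}, $F=af+\ip p\cdot$ up to an irrelevant constant. We may assume $a\le1$, after replacing $F$ by $F^\star$ and exchanging $\alpha$ with $\beta$ if necessary.

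On the unit ball, $F\ge-|p|$ and $F^\star(y)\ge q(y-p)/\lambda$. Also $\int F\ud\alpha+\int F^\star\ud\beta\le1$. So $(|p|-1)_+^2\le2\lambda(1+|p|)$, which gives $|p|\le5\lambda$. Since $q-F^\star\le F-q$, we have $J_{\alpha,\beta}(F)\le\int(F-q)\ud(\beta-\alpha)$. Consequently,
\[
\W^2_{2,\cS}(\alpha,\beta)\le2\sup_{f\in\cM}\Bigl|\int f\ud(\beta-\alpha)\Bigr|+5\lambda\Bigl|\int x\ud(\beta-\alpha)\Bigr| .
\]
With \eqref{eq:unif}, this gives $\E\W^2_{2,\cS}(\mu,\mu_N)\le C\lambda r_N$, and likewise for $\nu$. The triangle inequality gives \eqref{eq:gen}.\qed

\subsection{Proofs of Theorem~\ref{thm:ridge} and Proposition~\ref{prop:curse}}
Both proofs use the identity
\begin{equation}\label{eq:moreau}
q(y)-(q+\phi)^\star(y)=\inf_x\,[\phi(x)+q(x-y)].
\end{equation}

\paragraph{Theorem~\ref{thm:ridge}.} Suppose $\Delta=\overline\W_1(\mu,\nu)>0$. By Kantorovich--Rubinstein duality, there are a unit vector $u$ and a $1$-Lipschitz function $\varphi_0$ with $\int\varphi_0(\ip u\cdot)\ud(\nu-\mu)=\Delta$. Let $\varphi$ be the average of the translates of $\varphi_0$ over $[-\Delta/2,\Delta/2]$. Then $|\varphi-\varphi_0|\le\Delta/4$, $|\varphi'|\le1$, and $\varphi'$ is $(2/\Delta)$-Lipschitz.

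Put $\phi=\frac\Delta4\varphi(\ip u\cdot)$, so that $q+\phi\in\cN$. Since $\phi$ is $(\Delta/4)$-Lipschitz, \eqref{eq:moreau} is at least $\phi(y)-\Delta^2/32$. Hence
\[
J_{\mu,\nu}(q+\phi)\ge\frac\Delta4\cdot\frac\Delta2-\frac{\Delta^2}{32}\ge\frac{\Delta^2}{16}.
\]
This is the lower bound, and the upper bound holds for every class of convex potentials. By the Cram\'er--Wold theorem, $\overline\W_1$ separates measures, so the pseudometric $\W_{2,\cS}$ is a metric. The rate is Theorem~\ref{thm:main} with $\lambda=2$ and $P=Cd$.\qed

\paragraph{Proposition~\ref{prop:curse}.} Let $X_1,\dots,X_N$ be the sample, and put $K=\{x:\ip{X_j}x\le\frac12\text{ for all }j\}$. The standard bound for spherical caps gives $\mu\{x:\ip{X_j}x>\frac12\}\le e^{-d/8}$. In the two cases take, respectively,
\[
\phi=\tfrac12\operatorname{dist}(\cdot,K)^2,\qquad\phi=\tfrac12\sum_j\bigl(\ip{X_j}\cdot-\tfrac12\bigr)_+^2 .
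\]
In each case $q+\phi\in\cF$ and $\int\phi\ud\mu\le\frac18Ne^{-d/8}$; in the first case we use that $x/2\in K$ for every unit vector $x$. Also $\phi\ge\frac12(\ip{X_j}\cdot-\frac12)_+^2$ for each $j$. So \eqref{eq:moreau} at $y=X_j$ is at least $\min_t\frac12[(t-\frac12)_+^2+(1-t)^2]=\frac1{16}$. Substituting in $J_{\mu,\mu_N}(q+\phi)$ gives the claim.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $p=\lfloor P/4\rfloor\ge P/8$. Let $m$ be the least integer with $d:=2^mp\ge4N$. Then $d\le8N$, $2^m\le64N/P$ and $m\le3+\log_2N$. Identify a positive vector $a\in\R^d$ with the potential $\frac12\sum_ja_jx_j^2$. Conjugation inverts the coordinates. So $\cS$ is closed under coordinatewise arithmetic means and harmonic means $H$ of such vectors.

Split the coordinates into $2^m$ blocks of size $p$, placed at the leaves of a complete binary tree. Identify each node $Q$ with the set of coordinates below it. Let $\cG$ consist of two kinds of vectors:
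\begin{itemize}
\item for each node $Q$, the vector $s^Q$ equal to $\lambda$ on $Q$ and to $1/\lambda$ elsewhere;
\item for each block, all vectors with entries in $\{\frac12,1\}$ on the block and equal to $1/\lambda$ elsewhere.
\end{itemize}
Quadratic forms are fixed by rescaling, and $|\cG|\le2^{m+p+1}\le2^{5P/4}\le e^P$. So Assumption~\ref{ass} holds.

Fix any $z\in\{\frac12,1\}^d$. For a block $Q$, let $a^Q\in\cG$ equal $z$ on $Q$ and $1/\lambda$ elsewhere. For a node $Q$ with children $Q',Q''$, put
\[
a^Q=\tfrac12\bigl[H(a^{Q'},s^{Q'})+H(a^{Q''},s^{Q''})\bigr]\in\cS .
\]
By induction on the height $i$ of $Q$, we have $a_j^Q=1/\lambda$ for $j\notin Q$ and $a^Q_j=\Phi^{\circ i}(z_j)$ for $j\in Q$, where
\[
\Phi(v)=\frac v{1+v/\lambda}+\frac1{2\lambda}.
\]
The map $\Phi$ sends $[\frac12,1]$ into itself, and $\Phi'\ge(1+1/\lambda)^{-2}\ge e^{-2/\lambda}$ there. Hence the ratio $\Phi^{\circ m}(1)/\Phi^{\circ m}(\frac12)$ is at least $1+t$, where $t=\frac12e^{-2m/\lambda}$. Divide the vector at the root by $\Phi^{\circ m}(\frac12)$ and take a convex combination with $q$. This shows that $1+t\mathbf 1_E\in\cS$ for \emph{every} set $E$ of coordinates.

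Let $\mu$ be uniform on the standard basis, and let $E$ be the set of sampled coordinates. Then $|E|\le d/4$ and $t\le\frac12$, so
\[
J_{\mu,\mu_N}(1+t\mathbf 1_E)=\frac t2\Bigl(\frac1{1+t}-\frac{|E|}d\Bigr)\ge\frac t5
\ge\frac1{10}\Bigl(\frac P{64N}\Bigr)^{3/\lambda}.
\]
As $\lambda\ge2$, this is at least $c(P/N)^{3/\lambda}$.\qed

\subsection{Proof of Corollary~\ref{cor:map}}
Strong convexity gives $\hat f(x)+\hat f^\star(y)-\ip xy\ge|x-\nabla\hat f^\star(y)|^2/(2\lambda)$. Put $x=\nabla f_0^\star(y)$ and integrate against $\nu$. As in \eqref{eq:gap},
\[
\frac1{2\lambda}\int|\nabla\hat f^\star-\nabla f_0^\star|^2\ud\nu\le J_{\mu,\nu}(f_0)-J_{\mu,\nu}(\hat f)
\le2\sup_{f\in\cM}\bigl|J_{\mu,\nu}(f)-J_{\mu_N,\nu_N}(f)\bigr|+\frac1N .
\]
Since $\cM$ contains $q$ and is closed under conjugation, \eqref{eq:unif} bounds the expectation of the right side by $C\lambda r_N$.\qed

\end{document}
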